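\documentclass[11pt,oneside]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\var}{var}
\newcommand{\prr}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\xm}{\widehat{x}_{\mathrm{M}}}
\newcommand{\xa}{\widehat{x}_{\mathrm{A}}}

\begin{document}

\title{\textbf{Deviation bounds for noise-smoothed mean estimators via conditioning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holland (2019) showed that averaging a soft-truncated mean over additive or multiplicative noise gives an estimator with exponential deviation bounds whenever the data have a finite second moment. His proof uses a PAC-Bayesian inequality and a relative entropy calculation for each noise family. We give a proof that needs neither. The estimator is the conditional expectation of a sum of independent terms, so Jensen's inequality and Catoni's exponential moment argument control it in a single line. One inequality covers both types of perturbation and every square-integrable noise distribution. It yields all seven of Holland's bounds, one with a necessary correction, at the original parameters and constants and with equal or higher confidence. We also shorten the derivation of the closed forms.
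\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Suppose that we observe independent copies $X_1,\ldots,X_n$ of a real random variable $X$ and wish to estimate $\mu=\E X$, knowing nothing about the tails except that $v=\E X^2$ is finite. Throughout, we fix $\delta\in(0,1)$ and write $L=\log(\delta^{-1})$. For Normal data, the error of the sample mean at confidence $1-\delta$ is at most of order $\sqrt{L\var(X)/n}$. For heavy-tailed data it can be of order $\sqrt{\var(X)/(n\delta)}$, and a different estimator is needed to recover logarithmic dependence on $\delta$ \cite{catoni2012,devroye2016}.

A direct remedy is to truncate the observations softly before averaging them. Catoni \cite[Prop.~1.2]{catoni2009} obtained an error of $\sqrt{2vL/n}$ at confidence $1-2\delta$ in this way. To treat random vectors, Catoni and Giulini \cite{catoni2017} averaged such an estimator over a Gaussian perturbation. Holland applied this construction to learning problems \cite{holland2018,holland2019pb}, and in \cite{holland2019} developed it into a class of scalar estimators with additive or multiplicative noise. The main result of \cite{holland2019} is that these estimators have exponential deviation bounds governed by the second moment. It consists of seven bounds, for Bernoulli, Normal, Weibull and Student-t noise (Propositions 2, 4, 9 and 12 there).

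The proofs of these bounds that we know of all rest on the PAC-Bayesian inequality \cite[Prop.~2.1]{catoni2017}, which is derived from the variational formula for relative entropy. In that argument the noise is a single parameter shared by all observations. For each family one chooses a prior for this parameter, computes or bounds the relative entropy of the noise distribution, and then optimizes.

\paragraph{Our contributions}
We let each observation keep its own independent copy of the noise. The perturbed observations then form an ordinary iid sample, and smoothing is a conditional expectation, which cannot increase an exponential moment. The resulting proof (Theorem \ref{thm:main}) uses one derivative, Jensen's inequality and Markov's inequality. It involves no prior, change of measure or variational formula, and it treats additive and multiplicative noise together. The bounds of \cite{holland2019} follow by substituting the first two moments of the noise. In the multiplicative Student-t case with shift $\alpha$, the printed bound is centered at $\mu$, which is false unless $\alpha=1$. We prove it for all $\alpha$ with the correct center $\alpha\mu$.

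The ingredients are known, and what we add is the reduction to them. The exponential moment argument without noise is Catoni's \cite{catoni2009,catoni2012}. He also gives a one-sided bound with no entropy term for a related statistic, in which a Gaussian average is taken inside a logarithm \cite[Prop.~4.2]{catoni2009}. Lemma \ref{lem:env} is due to Catoni and Giulini \cite{catoni2017}. The conditioning step is that of the Rao--Blackwell theorem \cite{blackwell1947}; see \cite{deroos2025} for its use with e-variables. The inequality in Theorem \ref{thm:main} can also be deduced from the PAC-Bayesian one by taking the prior equal to the noise distribution, as Holland does for additive Weibull noise \cite{holland2019} and for Bernoulli noise \cite{holland2019pb}. That choice saves the entropy calculation but still relies on the PAC-Bayesian inequality, which we do not use.

Section \ref{sec:estimator} defines the estimators and states the general bound. Section \ref{sec:theory} specializes it to the four noise families and gives the closed forms, and section \ref{sec:conclusions} discusses its scope. All proofs are in the appendix, and none depends on a cited result.

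\section{The class of smoothed estimators}\label{sec:estimator}

Let $\epsilon_1,\ldots,\epsilon_n$ be iid copies of a noise variable $\epsilon$ with $\E\epsilon^2<\infty$, independent of the data. We form perturbed observations $Z_1,\ldots,Z_n$, which are iid copies of a variable $Z$, in one of two ways.
\begin{enumerate}
\item \textbf{Multiplicative:} $Z_i=X_i\epsilon_i$. Then $\E Z=\mu\E\epsilon$ and $\E Z^2=v\E\epsilon^2$.
\item \textbf{Additive:} $Z_i=X_i+\epsilon_i$, where $\E\epsilon=0$. Then $\E Z=\mu$ and $\E Z^2=v+\E\epsilon^2$.
\end{enumerate}
Truncation is done with the odd function of \cite{catoni2017},
\[
\psi(u)=\begin{cases}
u-u^3/6, & |u|\le\sqrt2,\\
\operatorname{sign}(u)\,2\sqrt2/3, & |u|>\sqrt2.
\end{cases}
\]
For a scale $s>0$, the estimator is
\begin{equation}\label{eqn:est}
\xhat=\frac{s}{n}\E\left[S\mid X_1,\ldots,X_n\right],
\qquad S=\sum_{i=1}^n\psi\left(\frac{Z_i}{s}\right).
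\end{equation}
We denote it by $\xm$ in the multiplicative case and by $\xa$ in the additive case. By independence, conditioning on the data is the same as integrating over the noise, so these are exactly the estimators of \cite{holland2019}.

\subsection{Computation of the estimators}

Write the noise as $\epsilon=m+\tau W$ for constants $m,\tau$, and put $F(a,b)=\E\psi(a+bW)$. Then $\xhat=(s/n)\sum_i F(a_i,b_i)$, where $(a_i,b_i)$ equals $(mX_i/s,\tau X_i/s)$ for $\xm$ and $((X_i+m)/s,\tau/s)$ for $\xa$. Since $F(a,0)=\psi(a)$ and $F(a,b)=-F(-a,-b)$, it suffices to treat $b>0$. As in \cite{catoni2017,holland2019}, set
\[
M^l(u)=\E W^l I\{W\le u\},\qquad u_\pm=\frac{\pm\sqrt2-a}{b},\qquad D^l=M^l(u_+)-M^l(u_-).
\]
Expanding the cubic on the event $\{u_-<W\le u_+\}$ gives
\[
F(a,b)=\frac{2\sqrt2}{3}\bigl(1-M^0(u_+)-M^0(u_-)\bigr)
+\Bigl(a-\frac{a^3}{6}\Bigr)D^0+b\Bigl(1-\frac{a^2}{2}\Bigr)D^1-\frac{ab^2}{2}D^2-\frac{b^3}{6}D^3.
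\]
Thus only $M^0,\ldots,M^3$ are needed. They are given in section \ref{sec:closed}, and play no part in the deviation bounds.

\subsection{One general-purpose deviation bound}

Apart from being odd and bounded, the function $\psi$ enters only through the following inequality \cite[Lem.~3.1]{catoni2017}.

\begin{lem}\label{lem:env}
For all $u\in\RR$, we have $e^{\psi(u)}\le 1+u+u^2/2$.
\end{lem}

\begin{thm}[Deviation bound for arbitrary noise]\label{thm:main}
For any $s,t>0$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eqn:general}
|\xhat-\E Z|\le\frac{\E Z^2}{2s}+\frac{st}{n}.
\end{equation}
In particular, if $s^2=n\E Z^2/(2t)$, then with the same probability
\begin{equation}\label{eqn:tuned}
|\xhat-\E Z|\le\frac{2st}{n}=\sqrt{\frac{2t\E Z^2}{n}}.
\end{equation}
\end{thm}

Take $t=L$ in (\ref{eqn:tuned}). For any multiplicative noise of mean one and any additive noise of mean zero, we obtain respectively
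\[
|\xm-\mu|\le\sqrt{\frac{2vL\E\epsilon^2}{n}},
\qquad
|\xa-\mu|\le\sqrt{\frac{2(v+\E\epsilon^2)L}{n}},
\]
each with probability at least $1-2\delta$.

\section{Theoretical analysis}\label{sec:theory}

We now recover the bounds of \cite{holland2019} with the noise parameters and scales chosen there. Each was originally stated at confidence $1-2\delta$. The Bernoulli bound follows from (\ref{eqn:general}) with no noise. The other six are all (\ref{eqn:tuned}) with $t=L+c$, where $c$ is the entropy term in the original proof. We only need to know that $c\ge0$, and the confidence improves to $1-2\delta e^{-c}$.

\subsection{Bernoulli noise}

\begin{prop}[Deviation bounds and estimator computation]\label{prop:bernoulli}
Fix $s>0$. For $\epsilon\sim\mathrm{Bernoulli}(\theta)$ with $\theta\in(0,1)$, we have $\xm=(\theta s/n)\sum_i\psi(X_i/s)$. Put $c_\theta=\theta\log(2\theta)+(1-\theta)\log(2(1-\theta))$. With probability at least $1-2\delta$, simultaneously for all $\theta$,
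\[
|\xm/\theta-\mu|\le\frac{v}{2s}+\frac{sL}{n}\le\frac{v}{2s}+\frac{s(c_\theta+L)}{n\theta}.
\]
\end{prop}

The rightmost expression is the bound in \cite[Prop.~2]{holland2019}.

\subsection{Normal noise}

The following contains \cite[Prop.~4]{holland2019}. Here and below, whenever $s^2$ is a multiple of $v$, we assume $v>0$ so that the estimator is defined.

\begin{prop}[Deviation bounds]\label{prop:normal}
Let $s^2=nv/(2L)$. Each of the following holds with probability at least $1-2\delta e^{-\beta/2}$.

Additive case: if $\epsilon\sim\mathrm{Normal}(0,\beta^{-1})$ with $\beta=\sqrt n/s$, then
\[
|\xa-\mu|\le\sqrt{\frac{2vL}{n}}+\frac{1}{\sqrt n}.
\]

Multiplicative case: if $\epsilon\sim\mathrm{Normal}(1,\beta^{-1})$ with $\beta=\sqrt{nv}/s$, then
\[
|\xm-\mu|\le\sqrt{\frac{2vL}{n}}+\sqrt{\frac vn}.
\]
\end{prop}

\subsection{Weibull noise}

For $k,\sigma>0$, a variable $W\sim\mathrm{Weibull}(k,\sigma)$ can be written as $W=\sigma T^{1/k}$ with $T$ standard Exponential. Hence $\E W^l=\sigma^l\Gamma(1+l/k)$. The following contains \cite[Prop.~9]{holland2019}.

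\begin{prop}[Deviation bounds]\label{prop:weibull}
Additive case: let $\epsilon=W-\sigma\sqrt\pi/2$ with $W\sim\mathrm{Weibull}(2,\sigma)$. Put $w=v+\sigma^2(1-\pi/4)$ and $s^2=nw/(2L)$. With probability at least $1-2\delta$,
\[
|\xa-\mu|\le\sqrt{\frac{2wL}{n}}.
\]

Multiplicative case: let $\epsilon\sim\mathrm{Weibull}(k,1/\Gamma(1+1/k))$, and put
\[
w=\frac{v\,\Gamma(1+2/k)}{\Gamma(1+1/k)^2},\qquad
c_k=\frac{1}{\Gamma(1+1/k)^k}+k\log\Gamma(1+1/k)-1,\qquad
s^2=\frac{nw}{2(c_k+L)}.
\]
Then $c_k\ge0$, and with probability at least $1-2\delta e^{-c_k}$,
\[
|\xm-\mu|\le\sqrt{\frac{2w(c_k+L)}{n}}.
\]
\end{prop}

\subsection{Student-t noise}

The $\mathrm{Student}(q)$ density is
\[
p_q(u)=A_q\left(1+\frac{u^2}{q}\right)^{-(q+1)/2},\qquad
A_q=\frac{\Gamma((q+1)/2)}{\sqrt{q\pi}\,\Gamma(q/2)}.
\]
For $q>2$, its mean is zero and its variance is $q/(q-2)$. The next statement corresponds to \cite[Prop.~12]{holland2019}.

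\begin{prop}[Deviation bounds]\label{prop:student}
Let $W\sim\mathrm{Student}(q)$ with $q>2$, let $\alpha\in\RR$, and put
\[
c=\frac{q+1}{2}\left(\log\left(1+\frac{\alpha^2}{q}\right)+\frac{4|\alpha|A_q}{q-1}\right),\qquad
s^2=\frac{nw}{2(c+L)},\qquad r_n=\sqrt{\frac{2w(c+L)}{n}},
\]
with $w$ as specified below. Each of the following holds with probability at least $1-2\delta e^{-c}$.

Additive case: if $\epsilon=W$ and $w=v+q/(q-2)$, then $|\xa-\mu|\le r_n$.

Multiplicative case: if $\epsilon=\alpha+W$ and $w=v(\alpha^2+q/(q-2))$, then $|\xm-\alpha\mu|\le r_n$.
\end{prop}

\begin{rmk}[The center in the multiplicative case]
The statement in \cite{holland2019} has $\mu$ in place of $\alpha\mu$, although the proof there produces $\alpha\mu$. The two agree for $\alpha=1$, the value used in that paper's experiments. For any other $\alpha$ the printed version is false. Indeed, take $X\equiv1$ and $\delta<1/2$. Then $\xm$ is non-random, so Proposition \ref{prop:student} forces $|\xm-\alpha|\le r_n$. Since $r_n\to0$, we get $|\xm-\mu|\ge|\alpha-1|-r_n>r_n$ for all large $n$.
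\end{rmk}

\subsection{Closed forms}\label{sec:closed}

For completeness, we also recover the formulas of \cite[Props.~6, 8, 11]{holland2019}. The Normal case goes back to \cite{catoni2017}. In the Student-t case, the condition $q>5$ is relaxed to $q>3$.

\begin{prop}[Estimator computation]\label{prop:comp}
In each case $M^0$ is the distribution function of $W$.

Normal case: if $W\sim\mathrm{Normal}(0,1)$, with density $\phi$, then
\[
M^1(u)=-\phi(u),\qquad M^2(u)=M^0(u)-u\phi(u),\qquad M^3(u)=-(u^2+2)\phi(u).
\]

Weibull case: if $W\sim\mathrm{Weibull}(k,\sigma)$, then $M^l(u)=0$ for $u\le0$. For $u>0$ and $l\ge1$, writing $z=(u/\sigma)^k$ and $\gamma(a,z)=\int_0^z y^{a-1}e^{-y}\,dy$,
\[
M^l(u)=\sigma^l\gamma(1+l/k,z)=\frac{l\sigma^l}{k}\gamma(l/k,z)-u^le^{-z}.
\]

Student-t case: write $M_q^l$ for $M^l$ when $W\sim\mathrm{Student}(q)$, and let $h_q(u)=\frac{qA_q}{q-1}(1+u^2/q)^{-(q-1)/2}$. For $q>1$ we have $M_q^1=-h_q$. For $q>3$ and $l=2,3$, writing $\lambda=\sqrt{(q-2)/q}$,
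\[
M_q^l(u)=-u^{l-1}h_q(u)+\frac{(l-1)\,qA_q}{(q-1)A_{q-2}\,\lambda^{l-1}}\,M_{q-2}^{l-2}(\lambda u).
\]
\end{prop}

\section{Conclusions and discussion}\label{sec:conclusions}

The exponential tails of the smoothed estimators come from the truncation. Smoothing preserves them, and the noise affects the bound only through $\E Z$ and $\E Z^2$. For both mean-one multiplicative noise and mean-zero additive noise we have $\E Z^2\ge v$, so the bound is smallest when there is no noise. The noise-free estimator is the rescaled Bernoulli one, which is the variant favored by the experiments in \cite{holland2019}.

Theorem \ref{thm:main} concerns a noise distribution fixed before the data are seen, as do all seven bounds of \cite{holland2019}. The PAC-Bayesian inequality used there as a tool has the further property of holding for all noise distributions on one event. We do not reprove that property. It is what allows \cite{catoni2017} to control every direction of a random vector at once, but the scalar bounds do not require it.

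\appendix

\section{Technical appendix}

\subsection{Proof of the general bound}

\begin{proof}[Proof of Lemma \ref{lem:env}]
We condense the derivative comparison of \cite{catoni2017}. The function $\psi$ is continuously differentiable, with $\psi'(u)=\max\{1-u^2/2,0\}$. Hence $g(u)=e^{-\psi(u)}(1+u+u^2/2)$ satisfies
\[
e^{\psi(u)}g'(u)=\begin{cases}
u^3(2+u)/4, & |u|\le\sqrt2,\\
1+u, & |u|>\sqrt2.
\end{cases}
\]
In both cases this has the sign of $u$, so $g\ge g(0)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (\ref{eqn:est}), $n\xhat/s$ is a conditional expectation of the bounded variable $S$. Using in turn Jensen's inequality, the independence of the $Z_i$, Lemma \ref{lem:env}, and $1+y\le e^y$, we get
\[
\E e^{n\xhat/s}\le\E e^{S}=\bigl(\E e^{\psi(Z/s)}\bigr)^n
\le\left(1+\frac{\E Z}{s}+\frac{\E Z^2}{2s^2}\right)^n
\le\exp\left(\frac ns\left(\E Z+\frac{\E Z^2}{2s}\right)\right).
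\]
Markov's inequality then gives
\[
\prr\left\{\xhat>\E Z+\frac{\E Z^2}{2s}+\frac{st}{n}\right\}\le e^{-t}.
\]
As $\psi$ is odd, the same argument applied to the $-Z_i$ bounds the lower tail. Adding the two probabilities proves (\ref{eqn:general}). When $s^2=n\E Z^2/(2t)$, the two terms on its right-hand side are equal, which gives (\ref{eqn:tuned}).
\end{proof}

\subsection{Proofs for the individual noise families}

\begin{proof}[Proof of Proposition \ref{prop:bernoulli}]
The formula for $\xm$ follows from $\psi(0)=0$. Thus, for every $\theta$, the ratio $\xm/\theta$ is the estimator (\ref{eqn:est}) with $Z=X$, and the first inequality is (\ref{eqn:general}) with $t=L$. The second holds because $\theta\le1$ and $c_\theta\ge0$. To see that $c_\theta\ge0$, add the inequalities $y\log(2y)\ge y-1/2$ for $y=\theta$ and $y=1-\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:normal}]
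Put $\kappa=1$ in the additive case and $\kappa=v$ in the multiplicative case. In both cases $\E Z=\mu$, $\E Z^2=v+\kappa/\beta$, and $\beta^2s^2=n\kappa$. Therefore $n\E Z^2=s^2(2L+\beta)$, and (\ref{eqn:tuned}) applies with $t=L+\beta/2$. Its right-hand side is
\[
\frac{2sL}{n}+\frac{s\beta}{n}=\sqrt{\frac{2vL}{n}}+\sqrt{\frac\kappa n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weibull}]
The formula for $\E W^l$, with $\Gamma(3/2)=\sqrt\pi/2$, gives $\E Z=\mu$ and $\E Z^2=w$ in both cases. Moreover $c_k=y-1-\log y\ge0$, where $y=\Gamma(1+1/k)^{-k}$. Apply (\ref{eqn:tuned}) with $t=L$ and $t=L+c_k$, respectively.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:student}]
We have $\E Z=\mu$ in the additive case, $\E Z=\alpha\mu$ in the multiplicative case, and $\E Z^2=w$ in both. Each term of $c$ is non-negative. Apply (\ref{eqn:tuned}) with $t=L+c$.
\end{proof}

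\begin{proof}[Proof of Proposition \ref{prop:comp}]
In the Weibull case, $W=\sigma T^{1/k}$ gives $M^l(u)=\sigma^l\E T^{l/k}I\{T\le z\}$, which is the first expression. Integrating by parts gives the second.

For the other two cases we use a device familiar from Stein's method. Let $p$ be the density of $W$, and let $h=\phi$ or $h=h_q$, respectively. Then $h'(y)=-yp(y)$ and $h(-\infty)=0$, so $M^1=-h$. For $l=2,3$, integration by parts gives
\[
M^l(u)=-u^{l-1}h(u)+(l-1)\int_{-\infty}^u y^{l-2}h(y)\,dy.
\]
The boundary term at $-\infty$ vanishes, in the Student-t case because $y^2h_q(y)=O(|y|^{3-q})$. In the Normal case, the integral is $M^{l-2}(u)$. In the Student-t case,
\[
h_q(y)=\frac{qA_q}{(q-1)A_{q-2}}\,p_{q-2}(\lambda y)
\qquad\text{and}\qquad
\int_{-\infty}^u y^{l-2}p_{q-2}(\lambda y)\,dy=\frac{M_{q-2}^{l-2}(\lambda u)}{\lambda^{l-1}},
\]
which gives the stated formula.
\end{proof}

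\end{document}
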